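# Fixed Targets in a Search Game with Booby Traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a game of Lidbetter and Lin, a Hider booby traps $k$ of $n$ boxes. A Searcher opens any set of boxes and keeps their rewards only if she meets no trap. We ask when it is optimal for her to have a *fixed target*, so that all the sets she uses contain the same total reward. Suppose the rewards are positive integers, the largest is $B$, and those occurring at least $Ck^2B^8\log n$ times have greatest common divisor 1, where $C$ is a large absolute constant. Outside a small margin, the answer then depends on whether an explicit interval of length less than $B/(2k)$ contains a half-integer. If it does not, a fixed target is optimal, and we obtain the value and the unique optimal Hider strategy in closed form. For independent uniform rewards in $\{1,\dots,b\}$, with $b\ge2$ and $k$ fixed and $n\to\infty$, this happens with probability at least $1-b/(2k+2)-o(1)$. We also find a second-order estimate of the value for small real rewards, and we disprove a conjecture of Lidbetter and Lin.

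## 1 Introduction

Box $i\in[n]=\{1,\dots,n\}$ holds a reward $r_i$, where $r_1\ge\dots\ge r_n>0$. The Hider picks a set $H$ of $k$ boxes to trap, with $1\le k\le n-1$, and the Searcher picks a set $S$ to open. She receives $r(S)=\sum_{i\in S}r_i$ if $S\cap H=\emptyset$, and nothing otherwise. She maximizes the expected payoff and he minimizes it. Unless we say otherwise, she may choose any $S$, so the game is played on the complete hypergraph. We write $V$ for its value and $U(S,q)$ for the expected payoff of $S$ against a mixed strategy $q$. Put
$$R=r([n]),\qquad B=r_1,\qquad Q(S)=\sum_{i\in S}r_i^2,\qquad Q=Q([n]),\qquad s_0=\frac{R}{k+1}.$$

Lidbetter and Lin (2020) introduced this game. They solved it for equal rewards, for $k=1$, for $k=n-1$, and for $(n,k)=(4,2)$, and they doubted that a simple general solution exists. When the rewards are equal, the Searcher can aim for the same total every time. The same holds when $k=1$ and the rewards can be split evenly. We say that a mixed strategy has *fixed target* $s$ if it uses only sets with $r(S)=s$. With several traps and unequal rewards, when is a fixed target optimal?

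We answer this question, up to a small margin, for integer rewards that are repeated often enough (Theorem 7). When our criterion for a fixed target holds, the target $s$ is explicit and
$$\frac1V=\frac1s+\sum_{A\subseteq[n],\ |A|<k}(-1)^{k-1-|A|}\binom{n-1-|A|}{n-k}\frac{1}{R-s-r(A)}. \tag{1}$$
The Hider's optimal strategy is unique. It extends both the uniform strategy for equal rewards and the proportional strategy for one trap. For the Searcher, we prove that an exactly optimal strategy with target $s$ exists, and we give an explicit one whose loss is exponentially small.

Later work on the game has concentrated on other search spaces. Lidbetter and Lin (2024) treat Euclidean regions and networks. Rostami (2026) solves the one-trap game on trees and bounds the loss from using a single partition. To our knowledge, the four cases listed above are the only ones previously solved exactly on the complete hypergraph.

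Several of our tools come from elsewhere. The Hider's weights are modeled on successive sampling (Rosén, 1972), and for $k=2$ they have the form of the sampling design of Durbin (1967). Lemma 10 is a renewal estimate for sampling without replacement, a subject developed by Neyman (1982), and it uses the beta integral as in Owen (1972). Lemma 11 is a weighted, quantitative relative of the rank theorem of Gottlieb (1966). Its proof uses exchanges of the kind familiar from design theory (Graver and Jurkat, 1973). Correcting an approximate design to an exact one is a standard approach to fractional decompositions (Barber et al., 2017).

Section 2 defines the Hider's strategies. Section 3 treats small real rewards, Section 4 proves the exact results, and Section 5 concludes. All constants, including those in $O(\cdot)$, are absolute.

## 2 A Hider strategy for each target

For a set $A$ of $m$ boxes and a number $t>r(A)$, define
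$$w_t(A)=\sum_{(i_1,\dots,i_m)}\ \prod_{j=1}^m\frac{r_{i_j}}{t-r_{i_1}-\dots-r_{i_{j-1}}},$$
where the sum is over all orderings of $A$.

*Successive sampling* from a set $T$ draws its boxes without replacement, each draw having probability proportional to reward. Let $X_j$ be the total reward of the first $j$ draws, and let $\mathbb E_T$ denote expectation.

**Lemma 1.** Suppose $|T|\ge m$ and $t$ exceeds the reward of every $m$-subset of $T$. Then
$$\sum_{A\subseteq T,\ |A|=m}w_t(A)=\mathbb E_T\prod_{j=0}^{m-1}\frac{r(T)-X_j}{t-X_j}.$$
In particular, the sum is 1 if $r(T)=t$.

*Proof.* The first $m$ draws are $i_1,\dots,i_m$ with probability $\prod_j r_{i_j}/(r(T)-r_{i_1}-\dots-r_{i_{j-1}})$. Multiply by the product on the right and sum over all sequences. $\Box$

For $0<s<R-r([k])$, put $t=R-s$ and define
$$Z(s)=\sum_{|H|=k}w_t(H),\qquad q_s(H)=\frac{w_t(H)}{Z(s)},\qquad W(s)=\frac{s}{Z(s)}.$$
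Applying Lemma 1 to the complement $\bar S$ of $S$ gives
$$U(S,q_s)=W(s)\quad\text{whenever } r(S)=s. \tag{2}$$

**Lemma 2.** The right-hand side of (1) equals $1/W(s)$.

*Proof.* Take independent exponential clocks with rates $r_i$, for $i\in H$, and an extra clock with rate $t-r(H)$. Then $w_t(H)$ is the probability that the extra clock rings last. By inclusion–exclusion,
$$w_t(H)=\sum_{A\subseteq H}(-1)^{k-|A|}\frac{t-r(H)}{t-r(A)}.$$
For $|A|=a\le k$, counting the $k$-sets that contain $A$ and a given further box gives
$$\sum_{H\supseteq A}(t-r(H))=\binom{n-a-1}{k-a}(t-r(A))-s\binom{n-a-1}{n-k}.$$
The first terms contribute $\sum_a(-1)^{k-a}\binom na\binom{n-a-1}{k-a}$ to $Z(s)$. This is the coefficient of $x^k$ in $(1+x)^n(1+x)^{-(n-k)}$, which is 1. The second terms contribute $s$ times the sum in (1). $\Box$

For integer rewards, counting subsets by size and reward evaluates (1) in time polynomial in $n$ and $B$.

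Lidbetter and Lin (2020) conjectured that some optimal Searcher strategy chooses each set $S$ in its support with probability proportional to $1/r(S)$. The strategy $q_s$ yields a counterexample.

**Proposition 3.** Let $k=2$ and let the rewards be $(2,1,1,1,1)$. Then $V=W(2)=3/4$. The unique optimal Searcher strategy opens $\{1\}$ with probability $1/4$ and each pair of unit boxes with probability $1/8$. These sets have equal rewards, so the conjecture is false.

*Proof.* The strategy $q_2$ gives probability $5/32$ to each pair containing box 1, and $1/16$ to every other pair. Against it, one, two or three unit boxes earn $21/32$, $3/4$ or $15/32$. Box 1 together with zero, one or two unit boxes earns $3/4$, $9/16$ or $1/4$. All other sets earn 0. The stated Searcher strategy earns $3/4$ against every $H$, so $V=3/4$.

An optimal strategy $p$ can therefore use only sets of reward 2. Since $q_2$ has full support, $p$ earns exactly $3/4$ against every $H$. Hence $p(\{1\})+p(\{i,j\})=3/8$ for each of the six pairs of unit boxes, and this determines $p$. $\Box$

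## 3 The game with small rewards

In this section the rewards are real, and $\varepsilon=B/s_0$ is at most a sufficiently small constant $\varepsilon_0$. Define
$$\kappa=\frac{k+1}{ks_0^2},\qquad \sigma(S)=s_0-\frac{k-1}{2k}\cdot\frac{Q-Q(S)}{R}.$$
We first find what the Searcher earns against $q_s$ by departing from the target.

**Lemma 4.** Let $|s-s_0|\le6B$, and write $\delta=s-r(S)$.

(i) If $|\delta|\le5B$, then
$$\log\frac{U(S,q_s)}{W(s)}=\kappa\delta\Big(s-\sigma(S)-\frac\delta2+O(B\varepsilon)\Big).$$

(ii) If $|s-s_0|\le B$ and $|\delta|\ge5B$, then $U(S,q_s)<W(s)$.

*Proof.* Put $T=\bar S$. If $S=\emptyset$ or $|T|<k$, the payoff is 0, and neither can happen in case (i). Otherwise Lemma 1 gives
$$\frac{U(S,q_s)}{W(s)}=\Big(1-\frac\delta s\Big)\,\mathbb E_T\prod_{j=0}^{k-1}\Big(1+\frac{\delta}{t-X_j}\Big), \tag{3}$$
where all factors are positive and $0\le X_j\le kB$.

For $\tau\in[t-kB,t]$, let $h_\tau(\delta)=\log(1-\delta/s)+k\log(1+\delta/\tau)$. We have $s=s_0(1+O(\varepsilon))$ and $\tau=ks_0(1+O(\varepsilon))$. For $|\delta|\le 5B$, Taylor expansion therefore gives
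$$h_\tau(\delta)=\kappa\delta\Big(s-s_0+\frac{t-\tau}{k+1}-\frac\delta2+O(B\varepsilon)\Big). \tag{4}$$

For (i), use the identity
$$1+\frac{\delta}{t-X_j}=\Big(1+\frac\delta t\Big)\Big(1+\frac{\delta X_j}{(t-X_j)(t+\delta)}\Big).$$
The last fractions have a common sign, and their sum is $O(\varepsilon^2)$. So the logarithm of (3) is
$$h_t(\delta)+(1+O(\varepsilon))\frac{\delta}{k^2s_0^2}\sum_{j<k}\mathbb E_TX_j.$$
Each of the first $k$ draws has conditional mean reward $(Q(T)+O(kB^2))/(r(T)+O(kB))$. Hence, whenever $r(T)\ge ks_0/2$,
$$\sum_{j<k}\mathbb E_TX_j=\binom k2\Big(\frac{Q(T)}{r(T)}+O(B\varepsilon)\Big). \tag{5}$$
Substituting (4), (5) and $r(T)=ks_0+O(B)$ proves (i).

For (ii), the logarithm of (3) is at most $h_{t-kB}(\delta)$ if $\delta>0$, and at most $h_t(\delta)$ if $\delta<0$. Both functions are concave and vanish at 0. By (4), they are negative at $\pm5B$, so they are negative beyond those points. $\Box$

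We next construct a Searcher strategy. Put the boxes in uniformly random order, and let $\pi$ be the distribution of the shortest initial segment with reward at least $s_0$. This segment omits at least $k$ boxes, because $\varepsilon$ is small. The *stopping strategy* chooses $S$ with probability proportional to
$$\frac{\pi(S)}{r(S)\binom{n-|S|}{k}}.$$

**Theorem 5.** If $\varepsilon=(k+1)B/R\le\varepsilon_0$, then
$$V=\frac{k^kR}{(k+1)^{k+1}}\Big(1-\frac{(k-1)Q}{2R^2}+O(\varepsilon^2)\Big).$$
The stopping strategy and $q_{s_0}$ both guarantee the value to within a factor $1+O(\varepsilon^2)$.

*Proof.* By Lemma 4, $q_{s_0}$ holds every set to at most $W(s_0)(1+O(\varepsilon^2))$.

The payoff of the stopping strategy against $H$ is proportional to
$$\sum_{S\cap H=\emptyset}\pi(S)\Big/\binom{n-|S|}{k}.$$
This is the probability that the last $k$ boxes of the random order form $H$, so it does not depend on $H$. The strategy therefore guarantees whatever it earns against $q_{s_0}$. By Lemma 4(i), that is $W(s_0)(1+O(\varepsilon^2))$.

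It remains to estimate $W(s_0)$. By Lemma 1 with $T=[n]$ and $t=ks_0$, followed by (5),
$$Z(s_0)=\Big(1+\frac1k\Big)^k\,\mathbb E_{[n]}\prod_{j<k}\Big(1+\frac{X_j}{(k+1)(t-X_j)}\Big)=\Big(1+\frac1k\Big)^k\Big(1+\frac{(k-1)Q}{2R^2}+O(\varepsilon^2)\Big).$$
Since $(k-1)Q/R^2\le\varepsilon$, the result follows. $\Box$

The leading factor is the upper bound of Lidbetter and Lin (2020). Their lower bound differs from it by the relative amount $r([k])/R$, which lies between $\varepsilon/(k+1)$ and $\varepsilon$.

## 4 The game with integer rewards

Throughout this section we make the following assumption, where $C_0$ is a sufficiently large constant.

**Assumption A.** The rewards are positive integers. There is a set $\mathcal F$ of reward values with greatest common divisor 1, each of which occurs in at least $M$ boxes, where $M\ge C_0k^2B^8\log n$.

Values outside $\mathcal F$ may occur any number of times. Since $R\ge n\ge M$, the results of Section 3 apply. Let $\mathcal S_s=\{S:r(S)=s\}$. Our first theorem solves the game in which the Searcher is committed to a target.

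**Theorem 6.** Suppose Assumption A holds and $s$ is an integer with $|s-s_0|\le6B$. The game on the hypergraph $\mathcal S_s$ has value $W(s)$, and $q_s$ is the Hider's unique optimal strategy.

If the Searcher chooses $S\in\mathcal S_s$ with probability proportional to $(|S|-1)!\,(n-k-|S|)!$, she guarantees at least $W(s)(1-e^{-c_0M/(kB^4)})$, where $c_0>0$ is a constant.

To state the main result, let $Q_-$ and $Q_+$ be the minimum and maximum of $\sum_i x_ir_i^2$ over all $x\in[0,1]^n$ with $\sum_i x_ir_i=s_0$. They are attained by taking the smallest boxes first or the largest boxes first. Put
$$\sigma_\pm=s_0-\frac{k-1}{2k}\cdot\frac{Q-Q_\pm}{R},\qquad \eta=\frac{C_1kB^4}{R},$$
where $C_1$ is a sufficiently large constant. Since $r_ns_0\le Q_-\le Q_+\le r_1s_0$,
$$0\le\sigma_+-\sigma_-\le\frac{(k-1)(r_1-r_n)}{2k(k+1)}. \tag{6}$$
By a half-integer we mean an element of $\mathbb Z+\frac12$.

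**Theorem 7.** Consider the game on the complete hypergraph under Assumption A, and let $s^*$ be an integer nearest to $\sigma_-$.

(a) If $[\sigma_--\eta,\ \sigma_++\eta]$ contains no half-integer, then $V=W(s^*)$, so (1) holds with $s=s^*$. The Hider's unique optimal strategy is $q_{s^*}$, and every optimal Searcher strategy has fixed target $s^*$.

(b) If some half-integer $h$ satisfies $\sigma_-+\eta\le h\le\sigma_+-\eta$, then no optimal Searcher strategy has a fixed target.

(c) In every case, $W(s^*)\le V\le W(s^*)\big(1+O(B(k+B)/R^2)\big)$.

For example, let $k=2$, with $N$ boxes of reward 1 and $N$ boxes of reward 2. Then $\sigma_-=N-\frac13$ and $\sigma_+=N-\frac14$. For all large $N$, the target is $N$ and
$$\frac1V=\frac{3}{2N}+\frac1{4N-2}+\frac1{2N-2}.$$

**Corollary 8.** Fix $k\ge1$ and $b\ge2$, and draw the rewards independently and uniformly from $\{1,\dots,b\}$. As $n\to\infty$, Theorem 7(a) applies with probability at least $1-b/(2k+2)-o(1)$.

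Most of the work lies in Theorem 6. We first show that its explicit Searcher strategy earns almost the same against every $H$. We then show that a Hider strategy is determined, in a stable way, by its payoffs against $\mathcal S_s$. Both steps use the following elementary fact.

**Lemma 9.** There are integers $\zeta_v$, for $v\in\mathcal F$, with $\sum_v\zeta_vv=1$ and $\sum_v|\zeta_v|\le2B-1$.

*Proof.* Write 1 as a sum of as few terms $\pm v$ as possible. Order them by taking a positive term when the partial sum is at most 0, and a negative term otherwise. Such a term is available because the total is 1. The partial sums, including the empty one, lie in $[1-B,B]$, and they are distinct by minimality. $\Box$

### 4.1 An almost equalizing Searcher strategy

Fix $s$ as in Theorem 6. Every $S\in\mathcal S_s$ has $1\le|S|\le n-k$, so we may define
$$\mu(S)=\frac{s}{|S|\binom{n-k}{|S|}}=s\int_0^1p^{|S|-1}(1-p)^{n-k-|S|}\,dp,\qquad \Phi(H)=\sum_{S\in\mathcal S_s,\ S\cap H=\emptyset}\mu(S).$$
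The explicit strategy in Theorem 6 is proportional to $\mu$. Put
$$L=\lfloor cM/(kB^4)\rfloor,\qquad\theta=nB\,2^{-L},$$
where $c>0$ is a small constant that is fixed before $C_0$ is chosen.

**Lemma 10.** For every $H$, we have $|\Phi(H)-1|\le\theta$.

*Proof.* Let $y$ be a variable, and put
$$z=y-1,\qquad \psi_i=1+y+\dots+y^{r_i-1},\qquad F_A=\prod_{i\in A}(1+pz\psi_i).$$
Thus $F_A$ is the generating function of $r(S)$ when $S$ contains each box of $A$ independently with probability $p$. Writing $[y^x]$ for the coefficient of $y^x$, define
$$J(A,a,m,x)=[y^x]\;z^a\int_0^1p^mF_A\,dp.$$
For $0\le\ell\le L$, let $N_\ell$ be the maximum of $(8B)^a|J(A,a,m,x)|$ over all sets $A$ and integers $a,m,x$ with
$$|A|\ge n-k-1-\ell,\qquad 0\le m<a\le\ell+1,\qquad |x-s|\le(\ell+1)B.$$
Take $c$ small and $C_0$ large. Throughout these ranges, $r(A)\ge0.9R$, each value in $\mathcal F$ occurs at least $M/2$ times in $A$, and $[x-a,x]\subseteq[3s_0/4,\,5s_0/4]$.

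*Step 1: $N_L\le1$.* It suffices to show that $|[y^x]z^aF_A|\le(8B)^{-a}$ for each $p$. Call $p$ *central* if $\frac12\le(k+1)p\le\frac32$.

If $p$ is not central, the mean of $r(S)$ is at most $s_0/2$ or at least $1.35s_0$. The Chernoff bound for independent summands in $[0,B]$ gives
$$\Pr\big(|r(S)-s_0|\le s_0/4\big)\le e^{-c_1M/(kB)} \tag{7}$$
for a constant $c_1>0$. The coefficient is at most $2^a$ times this in absolute value. That suffices for small $c$, because $a\le2cM/(kB^4)$.

If $p$ is central, then $p(1-p)\ge1/(16k)$. On the circle $|y|=1$, we have
$$|1-p+py^v|^2=1-p(1-p)|y^v-1|^2.$$
By Lemma 9, $|z|\le\sum_v|\zeta_v||y^v-1|$, so some $v\in\mathcal F$ has $|y^v-1|\ge|z|/(2B)$. Hence $|F_A|\le e^{-\beta|z|^2}$, where $\beta=M/(256kB^2)$. For small $c$, it follows that
$$|z^aF_A|\le(a/\beta)^{a/2}\le(8B)^{-a}.$$
Cauchy's estimate gives the same bound for each coefficient.

*Step 2: $N_\ell\le N_{\ell+1}/2$ for $\ell<L$.* Put $\chi_i=(\psi_i-r_i)/z$. This is a polynomial with nonnegative coefficients whose sum is $\binom{r_i}2$. The identities $\partial_pF_A=z\sum_{i\in A}\psi_iF_{A-i}$ and $F_A=(1+pz\psi_i)F_{A-i}$ give
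$$r(A)\,zF_A=\partial_pF_A+z^2\sum_{i\in A}(p\,r_i\psi_i-\chi_i)F_{A-i}.$$
Multiply by $p^mz^{a-1}$, integrate over $p$, and take the coefficient of $y^x$. The left-hand side becomes $r(A)J(A,a,m,x)$.

Integrate the first term on the right by parts. The boundary terms are multiples of $z^{a-1}$ and $z^{a-1}y^{r(A)}$, and they contribute nothing because $a-1<x<r(A)$. What remains is $-mJ(A,a-1,m-1,x)$, or zero if $m=0$.

The second term becomes a linear combination of the numbers $J(A-i,a+1,m',x-j)$, with $m'\in\{m,m+1\}$ and $0\le j<B$. The absolute values of its coefficients sum to at most $\frac32Q(A)\le\frac32Br(A)$. Therefore
$$N_\ell\le\Big(\frac{8BL}{0.9R}+\frac3{16}\Big)N_{\ell+1}\le\frac12N_{\ell+1}.$$

*Step 3.* Steps 1 and 2 give $N_0\le2^{-L}$. Let $A=\bar H$. Writing $s=\sum_{i\in S}r_i$ in the integral for $\mu(S)$ gives
$$\Phi(H)=[y^s]\sum_{i\in A}r_iy^{r_i}\int_0^1F_{A-i}\,dp.$$
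Integrating the identity for $\partial_pF_A$ gives
$$1=[y^s]\,\frac{y(y^{r(A)}-1)}{z}=[y^s]\sum_{i\in A}y\psi_i\int_0^1F_{A-i}\,dp.$$
Now $r_iy^{r_i}-y\psi_i$ is $z$ times a polynomial of degree less than $B$, whose coefficients are nonnegative and sum to $\binom{r_i}2$. Subtracting the two displays yields $|\Phi(H)-1|\le nB^2N_0/(8B)\le\theta$. $\Box$

### 4.2 Recovering a Hider strategy from its payoffs

Write $r^A=\prod_{i\in A}r_i$ and $d=4B^4$. For $T\subseteq G\subseteq[n]$, say that $T$ is *$m$-rich in $G$* if every value in $\mathcal F$ occurs at least $m$ times in $T$ and at least $m$ times in $G\setminus T$.

**Lemma 11.** Let $0\le j\le k$, and let $T_0$ be $jd$-rich in $G$, with $r(T_0)\ge R/4+jB^3$. Given real numbers $\gamma_A$ indexed by the $j$-subsets of $G$, put
$$P(T)=\sum_{A\subseteq T,\ |A|=j}\gamma_Ar^A.$$
Suppose $|P(T)|\le1$ for all $T\subseteq G$ with $r(T)=r(T_0)$ and $|T\triangle T_0|\le jd$. Then $\Gamma=\max_A|\gamma_A|$ is at most $(18k)^j$.

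*Proof.* We use induction on $j$. The case $j=0$ is immediate, so let $j\ge1$.

*Step 1: exchanges.* Let $I,I'\subseteq G$ be disjoint, with $|I|+|I'|\le2B^2$ and $r(I)=r(I')=\rho$. Then $\rho\le B^3$. Put $G'=G\setminus(I\cup I')$ and $t'=r(T_0)-\rho$.

The reward of $T_0\cap G'$ differs from $t'$ by at most $B^3$. By Lemma 9, adding and removing at most $2B^4$ boxes turns it into a set $T_0'\subseteq G'$ with reward $t'$. Since $2B^2+2B^4\le d$, enough boxes are available, and $T_0'$ is $(j-1)d$-rich in $G'$. For the same reason, the function
$$P'(T)=P(T\cup I)-P(T\cup I')$$
satisfies $|P'(T)|\le2$ whenever $T\subseteq G'$, $r(T)=t'$ and $|T\triangle T_0'|\le(j-1)d$.

Expand $P'(T)=\sum_{A\subseteq T,\ |A|\le j-1}\alpha_Ar^A$. For $|A|=j-1$,
$$\alpha_A=\sum_{i\in I}r_i\gamma_{A+i}-\sum_{i\in I'}r_i\gamma_{A+i}. \tag{8}$$
For $|A|=j-1-m$ with $m\ge1$, we have $|\alpha_A|\le2\Gamma\rho^{m+1}/(m+1)!$.

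We can raise these lower terms to degree $j-1$. When $r(T)=t'$, Lemma 1 gives
$$\mathbf 1[A\subseteq T]=\sum_{Y\subseteq G'\setminus A,\ |Y|=m}w_{t'-r(A)}(Y)\,\mathbf 1[A\cup Y\subseteq T].$$
Here $w_{t'-r(A)}(Y)\le m!\,r^Y(8/R)^m$, because $t'-kB\ge R/8$. So on sets of reward $t'$ we may write $P'(T)=\sum_{A\subseteq T,\ |A|=j-1}\alpha'_Ar^A$, where
$$|\alpha'_A-\alpha_A|\le\sum_{m\ge1}\binom{j-1}{m}\frac{2\Gamma\rho^{m+1}}{m+1}\Big(\frac8R\Big)^m\le\Gamma\rho\sum_{m\ge1}\Big(\frac{8k\rho}R\Big)^m\le\frac{16kB^6\Gamma}{R}.$$
The induction hypothesis applies to the coefficients $\alpha'_A/2$. Hence, for every $(j-1)$-set $A\subseteq G'$, the expression (8) has absolute value at most
$$\xi=2(18k)^{j-1}+16kB^6\Gamma/R.$$

*Step 2: the coefficients are nearly equal.* Fix a $(j-1)$-set $A\subseteq G$, and put $\varphi_i=r_i\gamma_{A+i}$ for $i\in G\setminus A$. By Step 1, $|\varphi\cdot g|\le\xi$ for every $g\in\{-1,0,1\}^{G\setminus A}$ that has $r\cdot g=0$ and at most $2B^2$ nonzero entries.

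By Lemma 9 and richness, there are vectors $g_0,\dots,g_B\in\{-1,0,1\}^{G\setminus A}$ with disjoint supports of size at most $2B-1$, each satisfying $r\cdot g_l=1$. Put $\lambda=\varphi\cdot g_0$. Taking $g=g_l-g_0$ shows that $|\varphi\cdot g_l-\lambda|\le\xi$.

For a box $i\in G\setminus A$, choose $r_i$ of these vectors whose supports avoid $i$. Let $g$ be the unit vector at $i$ minus their sum. We obtain $|\varphi_i-r_i\lambda|\le(1+r_i)\xi$, and so $|\gamma_{A+i}-\lambda|\le2\xi$.

Thus two $j$-sets that differ in one box have coefficients within $4\xi$ of each other, and any two coefficients are within $4k\xi$. Since $|P(T_0)|\le1$ and every $r^A\ge1$, some weighted average of the coefficients lies in $[-1,1]$. As $R\ge128k^2B^6$,
$$\Gamma\le1+4k\xi\le1+8k(18k)^{j-1}+\Gamma/2.$$
This gives $\Gamma\le(18k)^j$. $\Box$

**Lemma 12.** Let $K=2(18knB)^k(n+1)^{2kd}$. For any real numbers $a_H$ indexed by the $k$-subsets of $[n]$,
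$$\sum_H|a_H|\le K\sum_{S\in\mathcal S_s}\mu(S)\,|f(S)|,\qquad\text{where } f(S)=\sum_{H\cap S=\emptyset}a_H.$$

*Proof.* Call $S\in\mathcal S_s$ *good* if it is $kd$-rich in $[n]$. We first show that the good sets have total weight at least $1/2$ under $\mu$.

Fix one set $H$, and let $A=\bar H$. For $S\in\mathcal S_s$ contained in $A$, the bound $s\le B|S|$ gives
$$\mu(S)\le nB\int_0^1p^{|S|}(1-p)^{|A|-|S|}\,dp.$$
The integrand is the probability of $S$ when each box of $A$ is chosen independently with probability $p$. If $p$ is not central, (7) bounds the probability of $\mathcal S_s$.

If $p$ is central, each value in $\mathcal F$ has expected count at least $M/(8k)\ge2kd$, both in $S$ and in $A\setminus S$. By the Chernoff bound, $S$ fails to be $kd$-rich with probability at most $2Be^{-M/(64k)}$.

For large $C_0$, the sets that are not good therefore contribute at most $1/4$ to $\Phi(H)$. Lemma 10 gives $\Phi(H)\ge3/4$, which proves the claim.

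Now let $S_0$ be good. Apply Lemma 11, after rescaling, with $j=k$, $G=[n]$, $T_0=\bar S_0$ and $\gamma_H=a_H/r^H$. This gives
$$\sum_H|a_H|\le(18knB)^k\sum_{S\in\mathcal S_s,\ |S\triangle S_0|\le kd}|f(S)|.$$
The formula for $\mu(S)$ changes by a factor of at most $n$ when $|S|$ changes by 1. Hence $\mu(S_0)\le n^{kd}\mu(S)$ for each $S$ in this sum. Also, each $S$ occurs in the sums of at most $(n+1)^{kd}$ sets $S_0$. Multiplying by $\mu(S_0)$ and summing over the good sets completes the proof. $\Box$

### 4.3 The game with a fixed target

*Proof of Theorem 6.* We have $\log K=O(kB^4\log n)$, whereas $L\ge\frac12cC_0kB^4\log n$. So $K\theta<1$ when $C_0$ is large.

Suppose a Hider strategy $q$ holds every set in $\mathcal S_s$ to at most $W(s)$. Put $a_H=q_s(H)-q(H)$, and define $f$ as in Lemma 12. Then $\sum_Ha_H=0$, and (2) shows that $f\ge0$ on $\mathcal S_s$. By Lemmas 12 and 10,
$$\sum_H|a_H|\le K\sum_{S\in\mathcal S_s}\mu(S)f(S)=K\sum_Ha_H(\Phi(H)-1)\le K\theta\sum_H|a_H|.$$
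Hence $q=q_s$. Against $q_s$, every set in $\mathcal S_s$ earns exactly $W(s)$. By the minimax theorem, the value is $W(s)$, and $q_s$ is the only optimal Hider strategy.

Finally, Lemma 1 gives $\sum_S\mu(S)=\sum_Hw_t(H)\Phi(H)\le(1+\theta)Z(s)$. Against any $H$, the strategy proportional to $\mu$ therefore earns
$$\frac{s\,\Phi(H)}{\sum_S\mu(S)}\ge\frac{1-\theta}{1+\theta}\,W(s)\ge(1-2\theta)W(s).$$
For large $C_0$, we have $2\theta\le e^{-c_0M/(kB^4)}$ with $c_0=c/4$. $\Box$

### 4.4 The game on the complete hypergraph

*Proof of Theorem 7.* Since $s_0-B/2\le\sigma_-\le s_0$, we have $|s^*-s_0|\le B$. Theorem 6 gives $V\ge W(s^*)$. By Lemma 4(ii), a set with $|r(S)-s^*|\ge5B$ earns less than $W(s^*)$ against $q_{s^*}$.

Any other set has $r(S)=s_0+O(B)$, and so $Q_--O(B^2)\le Q(S)\le Q_++O(B^2)$. For such a set, Lemma 4(i) gives
$$\log\frac{U(S,q_{s^*})}{W(s^*)}=\kappa\delta\Big(s^*-\tilde\sigma-\frac\delta2\Big), \tag{9}$$
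where $\delta=s^*-r(S)$ is an integer and $\tilde\sigma$ lies within $O(B\varepsilon)$ of $[\sigma_-,\sigma_+]$. For large $C_1$, this error is at most $\eta$.

(a) Here $|s^*-\tilde\sigma|<1/2$, so (9) is negative whenever $\delta\ne0$. The best responses to $q_{s^*}$ are thus exactly the sets in $\mathcal S_{s^*}$. It follows that $V=W(s^*)$, and that optimal Searcher strategies use only these sets. Every optimal Hider strategy is also optimal in the game on $\mathcal S_{s^*}$, so it equals $q_{s^*}$.

(b) We first show that for each integer $x$ with $|x-s_0|\le7B$, there are sets $S_\pm$ with
$$r(S_\pm)=x,\qquad\sigma(S_\pm)=\sigma_\pm+O(B^4/R). \tag{10}$$
Reserve two disjoint groups of boxes, each containing $B|\zeta_v|$ boxes of every value $v\in\mathcal F$. Start with the first group. Add unreserved boxes, largest first for $S_+$ and smallest first for $S_-$, until the total is within $B$ of $x$. By Lemma 9, adding and removing reserved boxes then makes the total exactly $x$.

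The unreserved boxes chosen have reward $s_0+O(B^3)$. They maximize, or minimize, $\sum_i x_ir_i^2$ among fractional selections of unreserved boxes with that reward. This optimum changes by at most $B$ per unit of reward, and the reserved boxes have total reward $O(B^3)$. Hence $Q(S_\pm)=Q_\pm+O(B^4)$, which proves (10).

Now suppose some optimal Searcher strategy has fixed target $s$. It earns at least $V\ge W(s^*)$ against $q_{s^*}$, so $|s-s^*|<5B$ and $|s-s_0|\le6B$. By Theorem 6, $V=W(s)$, and every optimal Hider strategy equals $q_s$. In particular, $q_s$ is optimal on the complete hypergraph.

If $s<h$, take $S_+$ with reward $s+1$. Since $s+\frac12\le h\le\sigma_+-\eta$, Lemma 4(i) gives, for large $C_1$,
$$\log\frac{U(S_+,q_s)}{W(s)}=\kappa\Big(\sigma_+-s-\frac12+O(kB^4/R)\Big)>0.$$
If $s>h$, take $S_-$ with reward $s-1$. The corresponding logarithm is $\kappa(s-\frac12-\sigma_-+O(kB^4/R))$, which is again positive. Either case contradicts the optimality of $q_s$.

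(c) By (6) and Assumption A, $|s^*-\tilde\sigma|\le\frac12+\omega$ for some $\omega\ge0$ with $\omega=O(B/k)$. So (9) is at most $\kappa|\delta|(\frac12+\omega-|\delta|/2)$. This can be positive only when $1\le|\delta|\le1+2\omega$, and it is then at most $\kappa\omega(1+2\omega)$. The result follows because $\kappa=O(k^2/R^2)$. $\Box$

*Proof of Corollary 8.* With probability tending to 1, Assumption A holds with $\mathcal F=\{1\}$, and we have $\eta\to0$. By the law of large numbers, $\sigma_--s_0$ and $\sigma_+-s_0$ converge in probability to constants. By (6), these constants differ by less than $(b-1)/(2k+2)$.

Apart from an event of probability $o(1)$, the condition in Theorem 7(a) can therefore fail only if $s_0$ lies, modulo 1, in a fixed interval of length less than $(b-1)/(2k+2)$. Such an interval contains at most $b/2$ multiples of $1/(k+1)$. Finally, $R$ is asymptotically uniform modulo $k+1$, because it is the position of an irreducible aperiodic random walk on the residues. $\Box$

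## 5 Conclusion

Under Assumption A, and outside the margin $\eta$, a rounding condition decides whether the Searcher should have a fixed target. When the condition holds, the value is given by (1) and the Hider has a unique optimal strategy. For many boxes with uniformly random rewards, this covers most instances once the number of traps is large compared with the largest reward.

We have not found the exact value in case (b) of Theorem 7, where the Searcher must mix targets, or inside the margin. We have also not tried to optimize the factor $B^8\log n$ in Assumption A. The factor $k^2$ is needed for the uniqueness statement in Theorem 6. With unit rewards and $s<k\le n/2$, there are fewer sets in $\mathcal S_s$ than pure Hider strategies, so the uniform strategy can be perturbed without changing any payoff on $\mathcal S_s$.
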